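\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\NOR}{\texttt{NOR}}
\newcommand{\GAND}{\mathrm{AND}}

\begin{document}
\begin{frontmatter}

\title{Short-Pulse Filtration in Bounded Time Using Hybrid NOR Gates with Restarting Resistors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The delay of a CMOS \NOR\ gate depends on the time that separates the falling transitions of its two inputs. The advanced hybrid model analyzed by Ferdowsi, F\"ugger, Nowak, Schmid and Drmota reproduces this effect by means of resistors whose values depend on the time since they were last switched on. The model has been reported to be continuous and hence faithful: like physical circuits, its circuits should be unable to filter short pulses in bounded time.

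In this paper, we show that it is neither. Whenever its turn-on resistances are not both constant, some feedback-free circuit of identical copies of the gate solves bounded short-pulse filtration. Another one samples arbitrary binary signals without ever producing a marginal output, provided the clock is slow enough, and it tolerates small parameter variations. The cause is general. Any causal, time-invariant gate model that shows the effect, but remembers only a bounded number of transitions of the earlier input, solves bounded short-pulse filtration when combined with Boolean gates and exponential involution channels. Finally, for every $\sigma>0$, we give a continuous model that coincides with the advanced one on all inputs without pulses shorter than $\sigma$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A system driven by digital inputs can remember its past in two ways. It can integrate the inputs into an analog state, or it can record when they last changed. The two kinds of memory react very differently to short pulses. A heater that is switched on for an instant leaves the room as it was, whereas an idealized staircase timer restarts completely, however briefly its button is pressed.

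Recent delay models for multi-input logic gates use both kinds: a capacitor voltage, and a timer for each input. In this paper, we ask whether a model that obtains its multi-input behavior from such timers can be faithful to physical circuits. We show that it cannot when the timers determine the delay after the later of two input transitions. We also show what can replace them.

\paragraph*{Faithful delay modeling}
The customary test of a delay model is \emph{short-pulse filtration} (SPF), the task of turning an input pulse of any length into an output without short pulses. Physical circuits can solve SPF, but not in bounded time. F\"ugger, Nowak and Schmid~\cite{FNS16} derived this from Marino's theory of metastability~\cite{Mar81}, and a model is called \emph{faithful} if it has both properties. They also proved that any bounded single-history channel with non-constant delay makes bounded SPF solvable, given zero-time Boolean gates and pure delays. This result on single-input channels is the closest predecessor of ours. The \emph{involution delay model} (IDM)~\cite{FNNS20} escapes it because the effect of a pulse vanishes with its length. In~\cite{HSCC23,FFNSD}, this continuity property was extended to a large class of thresholded mode-switched ODEs.

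Single-input channels do not capture \emph{multi-input switching} (MIS) effects, i.e., the dependence of the delay on the separation $\Delta$ of transitions at different inputs. The simple hybrid \NOR\ model of~\cite{FMOS22} matches the measured effect for rising inputs, but not fully for falling inputs. The advanced model, introduced in~\cite{FSS23} and solved explicitly in~\cite{FFNSD}, matches both. It is stated to be continuous in~\cite[Sec.~6.1]{FFNSD},\footnote{Section and theorem numbers of~\cite{FFNSD} refer to its arXiv version of March 2024.} and its extension to interconnected gates is stated to be faithful in~\cite{FFSS24}. Formulas derived from it underlie recent work on symbolic timing analysis~\cite{EFS26}. Whether fitted MIS models such as~\cite{Shin09,SRC15} can be faithful is left open in~\cite[Sec.~5.1]{FFNSD}.

\paragraph*{Detailed contributions}
\begin{enumerate}
\item[(1)] We prove that every causal, time-invariant gate with finite history and a falling-input MIS effect (Definition~\ref{def:history}) solves bounded SPF when added to the IDM. No regularity of its delays is needed. This covers the advanced model and its interconnect extension. It also answers the question about fitted models negatively whenever $\Delta$ is taken from the latest transitions.

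\item[(2)] We prove that the advanced \NOR\ gate needs no help from other components. For all parameter values and all continuous nonincreasing turn-on laws that are not both constant, a feedback-free circuit of identical copies solves bounded SPF. Within this family, a gate is continuous exactly when it has no falling-input MIS effect. This refutes the continuity claim of~\cite[Sec.~6.1]{FFNSD}. It does not affect the general theorems of that paper.

\item[(3)] From the same gates, we build a clocked sampler that gives one of two clean outputs for every data signal. It works for every sufficiently slow clock and under sufficiently small parameter variations.

\item[(4)] We give a continuous model with one additional analog state per input. It has exactly the MIS delay functions of the advanced model.
\end{enumerate}

\paragraph*{Paper organization}
Section~\ref{sec:basics} fixes the terminology. Section~\ref{sec:history} treats general gates with finite history, and Section~\ref{sec:advanced} treats circuits of advanced \NOR\ gates. The continuous model follows in Section~\ref{sec:repair}, and Section~\ref{sec:conclusions} concludes.

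\section{Signals, Gates, and Short-Pulse Filtration}
\label{sec:basics}

In this section, we recall what we need from the circuit model of~\cite{FFNSD}.

\smallskip\noindent\textbf{Signals.}
A \emph{signal} is a right-continuous function $\IR\to\{0,1\}$ with finitely many transitions before any given time. We identify it with the set on which it is $1$. Thus $\emptyset$ is the zero signal, $[t,\infty)$ and $(-\infty,t)$ are rising and falling \emph{steps}, and $[t,t')$ with $t<t'$ is a \emph{pulse}. The complement of a pulse is a \emph{gap}. When we threshold a voltage, we take the right-continuous version of the result.

\smallskip\noindent\textbf{Gates and circuits.}
A \emph{gate} maps input signals to an output signal. All gates are time-invariant and \emph{causal}: the output before time $t$ depends only on the inputs before $t$. A gate is \emph{strictly causal} if these inputs even determine the output before $t+\delta$, for some fixed $\delta>0$. It is \emph{continuous} if, for every $T$ and every fixed state at time $0$, the output on $[0,T]$ depends continuously on the inputs on $[0,T]$ in the $1$-norm.

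A \emph{circuit} consists of finitely many gates joined by zero-delay wires, with arbitrary fan-out. It is a \emph{forward circuit} if it has no feedback loop. In the circuits that we construct, all gates start at rest.

An \emph{exp-channel} with pure delay $d>0$ and time constant $\tau>0$ thresholds the solution of $\tau V'(t)=x(t-d)-V(t)$. An \emph{IDM gate} is a zero-time Boolean gate with an exp-channel at its output or at each of its inputs. IDM gates are continuous and strictly causal, and they can solve unbounded SPF~\cite{FNNS20}, \cite[Sec.~5]{FFNSD}. Our constructions use only the threshold $1/2$.

\smallskip\noindent\textbf{Short-pulse filtration.}
A circuit with one input and one output solves \emph{SPF} if the zero input yields the zero output, some input pulse yields a nonzero output, and there is an $\varepsilon>0$ such that no input pulse yields an output containing a pulse of length at most $\varepsilon$. It solves \emph{bounded SPF} if, moreover, there is a $K$ such that all output transitions occur less than $K$ after the end of the input pulse.

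The next lemma is~\cite[Thm.~4.4]{FFNSD}, stated for general gates. We include the short argument because Section~\ref{sec:repair} needs this form.

\begin{lem}\label{lem:impossible}
No circuit of continuous, strictly causal gates solves bounded SPF.
\end{lem}
\begin{proof}
Suppose that one does, and that the input $[t_0,t_0+w_0)$, $t_0\geq0$, yields a nonzero output. Apply the inputs $[t_0,t_0+w)$ for $0\leq w\leq w_0$. Let $\delta$ be a causality delay common to all gates. By induction on $i$, all signals on $[0,i\delta]$ depend continuously on $w$. Put $T=t_0+w_0+K+\varepsilon$. A nonzero output contains a pulse longer than $\varepsilon$ or is $1$ from $T-\varepsilon$ on. Hence the norm of the output on $[0,T]$ never lies in $(0,\varepsilon)$. As it is $0$ for $w=0$ and positive for $w=w_0$, this contradicts the intermediate value theorem.
\end{proof}

\section{Gates with Finite History}
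\label{sec:history}

In this section, we show that a record of the latest input transitions cannot support a faithful model of the falling-input MIS effect. We only need to know how a gate behaves when one of its inputs falls once, after the other has finished switching.

\begin{dfn}[Finite history and MIS effect]\label{def:history}
Let $M$ be a two-input gate and let $B=(-\infty,0)$.
\begin{itemize}
\item $M$ has \emph{finite history} if there is a $k\geq1$ such that $M(A,B)=M(A',B)$ whenever $A,A'\subseteq B$ have initial value $1$ and share their last $k$ transitions.
\item $M$ has a \emph{falling-input MIS effect} if there are $0<\Delta_1<\Delta_2<\infty$ with $M((-\infty,-\Delta_1),B)\neq M((-\infty,-\Delta_2),B)$.
\end{itemize}
\end{dfn}

The output of a \NOR\ gate rests at $0$ until $B$ falls. A model therefore has finite history if its memory consists of a bounded number of input transitions, its previous output transitions, and an output voltage that stays at ground until then. For the models of~\cite{FSS23,FFNSD,FFSS24}, one can take $k=1$. The same holds for any gate defined by the formulas in~\cite[Sec.~IV]{EFS26}, where $\Delta$ is the separation of the last falling transitions.

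Such a gate can be made to forget $\Delta$. If we add the same $k$ pulses in $(-\Delta_1,0)$ to the two steps in Definition~\ref{def:history}, the two outputs become equal, however short the pulses are. Comparing two copies of $M$ thus detects these pulses perfectly.

\begin{theorem}[Finite history]\label{thm:history}
If a gate $M$ has finite history and a falling-input MIS effect, then a forward circuit made of IDM gates and two copies of $M$ solves bounded SPF.
\end{theorem}
\begin{proof}
Let $A_\nu=(-\infty,-\Delta_\nu)$ for $\nu=1,2$. The signals $M(A_1,B)$ and $M(A_2,B)$ differ throughout some interval $J=[s,s')$. Choose pulses $W_i=[v_i,v_i')$, $1\leq i\leq k$, whose closures are disjoint and lie in $(-\Delta_1,0)$. By time invariance, we may shift $A_1,A_2,B,J$ and the $W_i$ together so that all their transitions lie in $(3,T)$ for some $T$.

Let the circuit input be $[0,w)$, $w\geq0$. For $t>\theta>0$, the exp-channel with $\tau=\theta/\log2$ and pure delay $t-\theta$ turns it into
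\[
X_\theta(t)=[t,\,t+\omega_\theta(w)),\qquad
\omega_\theta(w)=\begin{cases}0&\text{if }w\leq\theta,\\ \tau\log(e^{w/\tau}-1)&\text{if }w>\theta.\end{cases}
\]
Put $h=\omega_\theta(\theta+1)>0$, and let $U_\theta(t)$ be the union of the signals $X_\theta(t+ih)$ for $0\leq i\leq\lfloor T/h\rfloor$. For $w\leq\theta$ it is zero. For $w\geq\theta+1$ it is a single pulse that starts at $t$, and its length is at least $T$ and independent of $t$.

For $w\geq2$ and $3<t<t'<T$, it follows that $U_1(t)\setminus U_1(t')=[t,t')$ and that the complement of $U_1(t)$ agrees with $(-\infty,t)$ before $T$. So there are Boolean combinations $\tilde A_1,\tilde A_2,\tilde B,\tilde J,\tilde W_i$ of exp-channel outputs with the following property. For $w\geq2$, we have $\tilde J=J$ and $\tilde W_i=W_i$, and the other three signals agree with $A_1,A_2,B$ before $T$. Define
\[
Z=\bigcup_{i=1}^k\bigl(\tilde W_i\cap X_3(v_i)\bigr),\qquad
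o_\nu=M(\tilde A_\nu\cup Z,\tilde B),
\]
and $O=\tilde J\cap U_2(s)\cap\{t\mid o_1(t)=o_2(t)\}$. There are three cases.

(i) If $w\leq2$, then $U_2(s)=\emptyset$, so $O=\emptyset$.

(ii) If $2<w\leq3$, then $Z=\emptyset$. By causality, $o_\nu$ agrees with $M(A_\nu,B)$ before $T$. Hence $o_1$ and $o_2$ differ throughout $J$, and $O=\emptyset$.

(iii) If $w>3$, then $Z$ consists of $k$ separate pulses, which lie after the transitions of $A_1,A_2$ and before that of $B$. Finite history and causality give $o_1=o_2$ before $T$. Since $U_2(s)\supseteq J$, we get $O=J$.

Finally, pass $O$ through an exp-channel with $\tau\log2<s'-s$. All Boolean operations are now part of IDM gates. The output is zero for $w\leq3$ and one fixed pulse for $w>3$.
\end{proof}

The Boolean gates can also exchange or complement the inputs of $M$. The theorem therefore applies equally to the rising-input effect of a \texttt{NAND} gate or a Muller~C gate.

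\section{Circuits of Advanced \NOR\ Gates}
\label{sec:advanced}

Theorem~\ref{thm:history} relies on zero-time logic and on channels tuned to $M$. One might hope that the defect stays hidden when all gates are \NOR\ gates with the same parameters, since each of them degrades the short pulses that carry the defect. In this section, we show that it does not.

\subsection{The model}

We normalize $V_{DD}=1$. A \emph{turn-on law} is a continuous nonincreasing function $r:[0,\infty]\to(0,\infty]$ that is finite on $(0,\infty]$.

\begin{dfn}[\NOR\ gate with restarting resistors]\label{def:N}
Fix $\delta,C,\tau_A,\tau_B>0$ and turn-on laws $r_A,r_B$, and put
\[
g(a,b)=\frac{1}{C\,(r_A(a)+r_B(b))}.
\]
For inputs $A,B$, let $A_d(t)=A(t-\delta)$ and $B_d(t)=B(t-\delta)$. The \emph{ages} $a(t),b(t)\in[0,\infty]$ are the times elapsed since $A_d$ and $B_d$, respectively, were last $1$. The output $N(A,B)$ is obtained by thresholding at $1/2$ the solution of
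\begin{equation}\label{eq:ode}
V'=p\,(1-V)-q\,V,
\end{equation}
where
\[
p=(1-A_d)(1-B_d)\,g(a,b),\qquad q=A_d/\tau_A+B_d/\tau_B .
\]
Initially, $V=1$ if both inputs are $0$, and $V=0$ otherwise.
\end{dfn}

The advanced model of~\cite[Sec.~6]{FFNSD} is the case $\tau_A=CR_{n_A}$, $\tau_B=CR_{n_B}$, and
\begin{equation}\label{eq:laws}
r_A(a)=R_{p_A}+\alpha_1/a,\qquad r_B(b)=R_{p_B}+\alpha_2/b .
\end{equation}
If $B$ falls $\Delta\geq0$ after $A$, the rising output delay $\delta^\uparrow(\Delta)$ satisfies
\begin{equation}\label{eq:delay}
\int_0^{\delta^\uparrow(\Delta)-\delta}g(u+\Delta,u)\,du=\log2,
\end{equation}
and symmetrically for $\Delta<0$.

For an example, take the 15\,nm parameters of~\cite[Table~4]{FFNSD}, with $2R=R_{p_A}+R_{p_B}$. Let $B=\emptyset$ and $A=(-\infty,0)$. Put $h(t)=t-a_1\log(1+t/a_1)$, where $a_1=\alpha_1/(2R)\approx1.563$\,ps. The output rises at $\delta+t$, where $h(t)=2RC\log2\approx32.94$\,ps, so $t\approx38.0$\,ps. Now add a pulse to $A$ at $20$\,ps and let its length tend to $0$. The equation becomes $h(20\,\mathrm{ps})+h(t-20\,\mathrm{ps})=2RC\log2$, so $t\approx41.2$\,ps. The jump is $3.2$\,ps, while the entire range of $\delta^\uparrow$ is about $3.8$\,ps.

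The Lipschitz bounds of~\cite[Thm.~6.1]{FFNSD} are correct, but they do not make the general continuity theorem applicable. That theorem compares right-hand sides $F(t,x)$ as functions of \emph{absolute} time, selected by the current input values. In the functions $F_3,F_4,F_5$ of the advanced model, $t$ is counted from the latest mode switch. Two inputs that differ by one short pulse thus select different functions of absolute time for as long as the mode $(0,0)$ lasts.

\subsection{Monotonicity and buffer chains}

Let $G(t)=\int_0^t g(u,u)\,du$, which increases strictly from $0$ to $\infty$. Put
\[
\tau=(1/\tau_A+1/\tau_B)^{-1},\quad \lambda=\tau\log2,\quad \rho=G^{-1}(\log2),\quad D=2\delta+\lambda+\rho,
\]
and fix $\Lambda>\delta+\max\{\tau_A\log2,\tau_B\log2,\rho\}$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $A\subseteq\hat A$ and $B\subseteq\hat B$, then $N(A,B)\supseteq N(\hat A,\hat B)$.
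\item[(b)] If $A\cup B$ has the constant value $v$ on $[s,t)$, where $-\infty\leq s<t\leq\infty$, then $N(A,B)$ has the value $1-v$ on $[s+\Lambda,t+\delta)$.
\item[(c)] If $A\cup B$ is a step, or a pulse or gap longer than $\Lambda$, then $N(A,B)$ is its complement with each transition delayed by an amount in $[\delta,\Lambda]$.
\end{enumerate}
\end{lem}
\begin{proof}
Solutions of~\eqref{eq:ode} stay in $[0,1]$, and any two of them satisfy
\begin{equation}\label{eq:diff}
(V-\hat V)'=-(p+q)(V-\hat V)+(p-\hat p)(1-\hat V)+(\hat q-q)\hat V .
\end{equation}
Larger inputs have smaller ages, so in (a) we have $p\geq\hat p$ and $q\leq\hat q$. Since $V\geq\hat V$ initially, \eqref{eq:diff} preserves this inequality.

While $A_d\cup B_d$ is $1$, the voltage decays at rate at least $\min\{1/\tau_A,1/\tau_B\}$. When $A_d\cup B_d$ has been $0$ for a time $u$, we have $q=0$ and $p\geq g(u,u)$, hence $1-V\leq e^{-G(u)}$. In both cases $V$ is monotone, which gives (b) and (c).
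\end{proof}

We write $I(x)=N(x,x)$ for the inverter and $\beta=I\circ I$ for the buffer. Pulses are well known to shrink along a chain of gates~\cite{BJV06}. Long pulses shrink very slowly, so the length of a chain can take the place of a tunable parameter.

\begin{lem}[Buffer chains]\label{lem:chain}
\begin{enumerate}
\item[(a)] The buffer delays every step by $D$ and maps $[0,w)$ to $[D,D+\varphi(w))$. The function $\varphi$ is continuous, vanishes on an interval $[0,\theta_1]$ with $\theta_1>0$, and increases strictly afterwards. On $[\theta_1,\infty)$, the loss $\ell(w)=w-\varphi(w)$ is positive and decreases to $0$.
\item[(b)] Let $\gamma,L>0$. For every sufficiently large $w$, there is an $n$ with $\varphi^n(w-\gamma)=0$ and $\varphi^n(w)\geq L$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) An inverter at rest delays a rising input transition by $\delta+\lambda$ and a falling one by $\delta+\rho$. Solving~\eqref{eq:ode} shows that it turns a pulse of length $w$ into a gap of length $\varphi_1(w)$, and a gap of length $w$ into a pulse of length $\varphi_2(w)$, where
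\begin{align*}
\varphi_1(w)&=w-\lambda+G^{-1}\bigl(\log(2-2e^{-w/\tau})\bigr)&&\text{for }w\geq\lambda,\\
\varphi_2(w)&=w-\rho+\tau\log\bigl(2-2e^{-G(w)}\bigr)&&\text{for }w\geq\rho.
\end{align*}
Both are $0$ for smaller $w$. Hence $\varphi=\varphi_2\circ\varphi_1$, and $\theta_1$ is given by $\varphi_1(\theta_1)=\rho$. For $w\geq\theta_1$,
\[
\ell(w)=\Bigl[\rho-G^{-1}\bigl(\log(2-2e^{-w/\tau})\bigr)\Bigr]
+\Bigl[\lambda-\tau\log\bigl(2-2e^{-G(\varphi_1(w))}\bigr)\Bigr].
\]
Each bracket is positive and decreases to $0$.

(b) Put $\theta_0=0$ and define $\theta_{i+1}\geq\theta_1$ by $\varphi(\theta_{i+1})=\theta_i$. Then $\theta_{i+1}-\theta_i=\ell(\theta_{i+1})>0$. If the sequence were bounded, its increments would be bounded away from $0$, which is impossible. So $\theta_i\to\infty$, and the increments tend to $0$.

Fix $i$ with $\theta_i\geq L$, and choose $n$ with $\theta_{n-1}<w-\gamma\leq\theta_n$. If $w$ is large, then so is $n$, and $\theta_{n+i}\leq\theta_{n-1}+\gamma<w$. Thus $\varphi^n(w-\gamma)=0$ and $\varphi^n(w)\geq\varphi^n(\theta_{n+i})=\theta_i$.
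\end{proof}

\subsection{An exact sampler}

Any pulse that reaches a charging gate restarts a resistor and costs the gate a fixed minimum amount of charge. We read this deficit out as a time difference, and then amplify it with Lemma~\ref{lem:chain}.

\begin{theorem}[Exact sampler]\label{thm:sampler}
Suppose that $r_A$ and $r_B$ are not both constant. There is an $H>0$ such that, for every $L>0$, there are a pulse $P\subseteq[0,\infty)$ of length at least $L$ and a forward circuit $S(c,x)$ of copies of $N$ with the following properties. For every time $T$ and every signal $x$:
\begin{enumerate}
\item[(a)] $S([T,\infty),x)$ equals either $\emptyset$ or the shifted pulse $T+P$, and it is nondecreasing in $x$.
\item[(b)] It equals $T+P$ if $x=1$ throughout $[T,T+H)$, and $\emptyset$ if $x=0$ throughout $[T,T+H)$.
\item[(c)] $S(\emptyset,x)=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
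By symmetry and time invariance, assume that $r_A$ is not constant and that the clock is $c=[0,\infty)$. Put $E=D+2\Lambda$ and $H=6E$.

\emph{Step 1: The circuit.}
The signals $\beta^i(c)$ and $I(\beta^i(c))$, $i\geq0$, provide a rising and a falling step in every interval $[t,t+D]$ with $t\geq0$. Let $t'\geq t+2E$. Feed a falling step from $[t,t+D]$ and a rising step from $[t',t'+D]$ into $N$, and invert the result. By Lemma~\ref{lem:basic}(c), this gives a gap that begins in $[t,t+E]$ and ends in $[t',t'+E]$. We can thus derive from the clock
\begin{itemize}
\item a gap $c_1$ on $[t_1,t_2)$, with $t_1\in[2E,3E]$ and $t_2\in[4E,5E]$;
\item a gap $c_2$ on $[t_0,t_3)$, with $t_0\in[0,E]$ and $t_3\in[7E,8E]$;
\item a falling step $c_3=(-\infty,t_*)$, with $t_*\in[2E,3E]$.
\end{itemize}
With integers $j,n$ to be chosen in Step~4, the circuit is
\begin{gather*}
y_1=N(x,c_1),\qquad y_2=N(y_1,c_2),\qquad y_3=N(y_2,c_3),\\
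y_4=N\bigl(I(c),\beta^j(y_3)\bigr),\qquad S=\beta^n(y_4).
\end{gather*}
For the zero clock, $I(c)$ is constantly $1$, which gives (c).

\emph{Step 2: Sampling.}
By Lemma~\ref{lem:basic}(b), $y_1\subseteq[t_1+\delta,t_2+\Lambda)\subseteq[2E,6E)$. If $x=1$ on $[0,H)$, then $x\cup c_1=\IR$ and $y_1=\emptyset$. If $x=0$ on $[0,H)$, then $y_1\neq\emptyset$, because $t_2-t_1>\Lambda$. Moreover, $y_1$ is nonincreasing in $x$. It therefore suffices to make $S$ a pulse of length at least $L$ for $y_1=\emptyset$, and zero for every $y_1\neq\emptyset$.

\emph{Step 3: A uniform jump.}
Consider the gate that produces $y_2$. Its voltage is $0$ until $t_0+\delta$ and decays with time constant $\tau_B$ from $t_3+\delta$ on. If $y_1=\emptyset$, the integral of $p$ between these times is
\[
\Gamma=\int_0^{t_3-t_0}g(\infty,u)\,du>\log2 .
\]
In this case $y_2=[s,f)$, where $s\leq t_0+\Lambda<2E$ and
\[
f=t_3+\delta+\tau_B\log(2-2e^{-\Gamma}).
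\]

Now let $y_1\neq\emptyset$, and let $v\in(2E,6E]$ be its last falling transition. The function $p$ is nowhere larger than before. At time $v+\delta+u$, for $0<u<E$, both delayed inputs are $0$, with ages $a=u$ and $b\geq E$. The difference
\[
g(\infty,b)-g(u,b)=\frac{r_A(u)-r_A(\infty)}{C\,(r_A(\infty)+r_B(b))\,(r_A(u)+r_B(b))}
\]
is nonnegative and nondecreasing in $b$. It is positive for small $u$, because $r_A$ is not constant. The integral of $p$ is hence at most $\Gamma-\eta$, where
\[
\eta=\int_0^E\bigl(g(\infty,E)-g(u,E)\bigr)\,du>0
\]
does not depend on $y_1$. Decrease $\eta$, if necessary, so that $\Gamma-\eta>\log2$. From $(1-V)'\geq-p(1-V)$ we get $V(t_3+\delta)\leq1-e^{-\Gamma+\eta}$. Together with Lemma~\ref{lem:basic}(a), this yields
\begin{equation}\label{eq:jump}
y_2\subseteq[s,f'),\qquad f'=t_3+\delta+\tau_B\log(2-2e^{-\Gamma+\eta})\in(t_3,f).
\end{equation}

\emph{Step 4: Amplification.}
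By Lemma~\ref{lem:basic}(a), $S$ is a nondecreasing function of $y_2$. In view of~\eqref{eq:jump}, we need only consider $y_2=[s,z)$ for $z\in\{f,f'\}$.

Since $s<t_*<z$, we have $y_2\cup c_3=(-\infty,z)$. So $y_3$ is the step $[\psi(z),\infty)$ determined by
\[
\int_z^{\psi(z)-\delta}g(u-z,u-t_*)\,du=\log2 .
\]
For a fixed upper limit, the integral increases strictly when $z$ decreases. Hence $\gamma=\psi(f)-\psi(f')>0$.

For large $j$, the signal $y_4$ is a pulse whose start depends on neither $j$ nor $z$. It ends at $\psi(z)+jD+\delta+\tau_B\log(2V_z)$, where $V_z$ is the voltage at which the discharge begins. Since $V_f\geq V_{f'}$, the lengths $w_j$ and $w_j'$ of this pulse for $z=f$ and $z=f'$ satisfy $w_j'\leq w_j-\gamma$. Also $w_j\to\infty$. By Lemma~\ref{lem:chain}(b), we can fix $j>\Lambda/\delta$ and $n$ such that
\begin{equation}\label{eq:choice}
\varphi^n(w_j-\gamma/2)=0,\qquad\varphi^n(w_j)\geq L .
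\end{equation}
Then $S$ is zero for $z=f'$, and it is a pulse $P$ of length at least $L$ for $z=f$. Causality and (c) give $P\subseteq[0,\infty)$.
\end{proof}

\subsection{Possibility of bounded short-pulse filtration}

An SPF circuit has no clock, so we let the input pulse clock the sampler through a long buffer chain. For some pulse lengths this clock is itself marginal. A tap near the start of the chain masks the output whenever that happens.

\begin{theorem}[Bounded SPF]\label{thm:spf}
Suppose that $r_A$ and $r_B$ are not both constant. There are a forward circuit of copies of $N$, a number $w^*>0$ and a pulse $Q$ such that the input $[0,w)$ yields the output $\emptyset$ for $0\leq w<w^*$, the output $Q$ for $w>w^*$, and one of these two for $w=w^*$. In particular, this circuit solves bounded SPF.
\end{theorem}
\begin{proof}
Let $\GAND(y,z)=N(I(y),I(z))$. By Lemma~\ref{lem:basic}(b), if one argument vanishes from time $t$ on, then the result vanishes from $t+2\Lambda$ on.

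Take $S$ and $P=[\pi,\pi')$ from Theorem~\ref{thm:sampler} with $L=3\Lambda$. Choose an integer $k$ with $(k-1)D\geq\pi'+2\Lambda$, and then an integer $m$ so large that
\[
mD/2\geq kD+2\Lambda,\qquad mD/4\geq\theta_1,\qquad \ell(mD/4)\leq D/(4k).
\]
For the input $x=[0,w)$, put $c=\beta^m(x)$, $\mu=\beta^k(x)$ and $Y=S(c,x)$. The circuit output is $\GAND(\mu,Y)$. Note that $\mu$ vanishes from $kD+w$ on.

(i) Let $w\leq mD/2$. Then $I(\mu)=1$ from time $mD$ on. Before that time, $c=0$, so $Y=0$ by causality and Theorem~\ref{thm:sampler}(c), and $I(Y)=1$. Thus $I(\mu)\cup I(Y)=\IR$, and the output is zero.

(ii) Let $w>mD/2$. By induction along the chain, the pulse stays longer than $mD/4$ and loses at most $D/(4k)$ in each of the first $m$ buffers. So $c$ is a pulse that starts at $mD$ and lasts at least until $w+3mD/4$. In particular, it agrees with $[mD,\infty)$ before $\bar t=w+kD+2\Lambda$.

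Let $Y^*=S([mD,\infty),x)$. The signals $\GAND(\mu,Y)$ and $\GAND(\mu,Y^*)$ agree before $\bar t$ by causality, and both vanish from $\bar t$ on. The output is therefore $\GAND(\mu,Y^*)$, which is zero if $Y^*=\emptyset$.

Otherwise $Y^*=mD+P$, and Theorem~\ref{thm:sampler}(b) forces $w>mD$. Then $\mu$ agrees with $[kD,\infty)$ before $(m+k-1)D\geq mD+\pi'+2\Lambda$. Since $Y^*$ vanishes from $mD+\pi'$ on, the same argument shows that the output is
\[
Q=\GAND\bigl([kD,\infty),\,mD+P\bigr),
\]
which does not depend on $w$. Here $I([kD,\infty))\subseteq(-\infty,mD)\subseteq I(mD+P)$. Two applications of Lemma~\ref{lem:basic}(c) show that $Q$ is a single pulse of length at least $\Lambda$.

Finally, $Y^*$ is nondecreasing in $w$, zero for $w\leq mD$, and nonzero for $w\geq mD+H$. This gives $w^*$.
\end{proof}

\begin{cor}[Dichotomy]\label{cor:dichotomy}
For a gate $N$ as in Definition~\ref{def:N}, the following are equivalent:
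\begin{enumerate}
\item[(i)] both turn-on laws are constant;
\item[(ii)] $N$ is continuous;
\item[(iii)] no circuit of copies of $N$ solves bounded SPF;
\item[(iv)] $\delta^\uparrow(\Delta)$ does not depend on $\Delta$.
\end{enumerate}
For the laws~\eqref{eq:laws}, these hold if and only if $\alpha_1=\alpha_2=0$.
\end{cor}
\begin{proof}
Under (i) the ages are irrelevant, so $N$ equals the gate $N_\sigma$ of Theorem~\ref{thm:repair} below, and (ii) follows. Lemma~\ref{lem:impossible} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:spf} gives (iii)$\Rightarrow$(i). By~\eqref{eq:delay}, (i) implies (iv). If $r_A$ is not constant, then $g(\infty,u)>g(u,u)$ for small $u$, so $\lim_{\Delta\to\infty}\delta^\uparrow(\Delta)<\delta^\uparrow(0)$. The case of $r_B$ is symmetric.
\end{proof}

\subsection{Repeated sampling and parameter variations}

The sampler does not depend on exactly equal gates, nor on voltages that sit exactly at the rails when the clock rises. The model thus contains a clocked sampling element that never fails, whatever the timing of its data.

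\begin{theorem}[Repeated sampling]\label{thm:repeat}
Let $S,H,P$ be as constructed in Theorem~\ref{thm:sampler}. For every $\varepsilon>0$, there are $\Pi,\kappa>0$ with the following property. Let each gate of $S$ have its own parameters and turn-on laws, all within a factor $1\pm\kappa$ of the nominal ones (pointwise for the laws). Let the clock $c$ have initial value $0$ and transitions at least $\Pi$ apart, and let $x$ be any signal.

Then the output consists of at most one pulse for each rising transition $T$ of $c$, and the ends of this pulse are within $\varepsilon$ of those of $T+P$. The pulse is present if $x=1$ throughout $[T,T+H)$, and absent if $x=0$ throughout $[T,T+H)$.
\end{theorem}
\begin{proof}
For small $\kappa$, every gate satisfies Lemma~\ref{lem:basic} with the same $\Lambda$ and with its own pure delay, which is at least $\delta/2$.

\emph{Step 1: Between rising clock transitions.}
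By Lemma~\ref{lem:basic}(b) and induction on the depth, there is a constant $R_0$ such that all signals have their Boolean steady-state values from $R_0$ after a clock transition until the next one. These values are $c_1=c_2=1$, $y_1=y_2=y_4=S=0$ and $y_3=c$, regardless of $x$.

When the clock falls at $T'$, the signal $\beta^j(y_3)$ stays $1$ at least until $T'+j\delta>T'+\Lambda$. By then $I(c)=1$, so $y_4$ stays $0$. Hence the output vanishes outside the intervals $[T,T+R_0]$, where $T$ is a rising clock transition.

\emph{Step 2: Passing to the limit.}
Suppose that the theorem fails. Then there are executions with $\Pi_i\to\infty$ and $\kappa_i\to0$, each violating the claim at a rising clock transition, which we shift to time $0$. For a signal $y$ with finitely many transitions, write $y^i\leadsto y$ if, for every large $R$ and all large $i$, the signal $y^i$ agrees on $[-R,R]$ with one obtained from $y$ by moving each transition by $o(1)$. Thus $c^i\leadsto[0,\infty)$.

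Consider a gate with $A^i\leadsto A$, $B^i\leadsto B$ and $A^i\cup B^i\leadsto A\cup B$. Suppose that the nominal voltage $V$ differs from $1/2$ at the transitions of $A_d\cup B_d$. We claim that its outputs satisfy
\begin{equation}\label{eq:limit}
N^i(A^i,B^i)\leadsto N(A,B).
\end{equation}
Indeed, for large $R$, the inputs at time $-R$ have been constant for a duration that tends to $\infty$. So $V^i(-R)$ tends to the rest value $V(-R)$, and the ages converge in $[0,\infty]$ almost everywhere. Hence $p^i\to p$ and $q^i\to q$ boundedly and almost everywhere. By~\eqref{eq:diff}, $V^i\to V$ uniformly on $[-R,R]$. Between transitions of the delayed union of the inputs, $V^i$ is monotone, and $V$ is strictly monotone near the value $1/2$. The threshold crossings therefore converge, which proves~\eqref{eq:limit}.

In each use of~\eqref{eq:limit} below, the two inputs are tied together or their limits have no common transition. The condition on the union then holds automatically.

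\emph{Step 3: The two outcomes.}
The pulses and gaps that generate $c_1,c_2,c_3$ are longer than $\Lambda$, so~\eqref{eq:limit} gives $c_\nu^i\leadsto c_\nu$ for $\nu=1,2,3$, and likewise for $I(c)$. On any fixed $[-R,R]$ and for large $i$, the signal $y_1^i$ thus vanishes outside $[2E,6E)$. After passing to a subsequence, it vanishes on $[2E,6E)$ for all $i$ or for none. As before, $x^i=1$ on $[0,H)$ forces the first case, and $x^i=0$ on $[0,H)$ forces the second.

In the first case, $y_1^i\leadsto\emptyset$. In the nominal execution, every later gate that receives a pulse or gap passes it on with positive length, so no voltage merely touches the threshold. Repeated use of~\eqref{eq:limit} gives $S^i\leadsto P$.

In the second case, the gate that produces $y_2^i$ starts to charge from the voltage $o(1)$, and the integrals in the proof of~\eqref{eq:jump} change by $o(1)$. So $y_2^i$ is contained in a signal $\hat y^i\leadsto[s,f')$. By monotonicity and~\eqref{eq:limit}, $y_4^i$ is contained in signals that converge to a pulse of length $w_j'$. Enlarge this pulse to a length in $(w_j-\gamma,w_j-\gamma/2)$, avoiding the at most $2n$ lengths for which an inverter of the last chain merely touches the threshold. Then~\eqref{eq:choice}, \eqref{eq:limit} and monotonicity give $S^i\leadsto\emptyset$.

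In both cases the claim holds at time $0$ for large $i$, which is a contradiction.
\end{proof}

\section{A Continuous Model with the Same MIS Delays}
\label{sec:repair}

Theorem~\ref{thm:history} shows that neither different formulas nor a longer bounded list of transitions can restore faithfulness. In this section, we replace the timers by analog states. Making the resistors part of the state was already considered in~\cite[Sec.~6]{FFNSD}, and was set aside there for lack of analytic solutions. The following variant keeps them, because its additional states do not depend on the voltage.

\begin{dfn}[\NOR\ gate with gradual restart]\label{def:repair}
Let $N$ be as in Definition~\ref{def:N}, and let $\sigma>0$. The gate $N_\sigma$ has a state $u_A\in[0,1]$ with
\[
u_A'=\begin{cases}
(1-u_A)^2/\sigma&\text{if }A_d=0,\\
-1/\sigma&\text{if }A_d=1\text{ and }u_A>0,\\
0&\text{if }A_d=1\text{ and }u_A=0,
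\end{cases}
\]
and rest value $1-A_d$, as well as an analogous state $u_B$. Its voltage obeys~\eqref{eq:ode}, with the ages replaced by the \emph{effective ages}
\[
\tilde a=\frac{\sigma u_A}{1-u_A},\qquad\tilde b=\frac{\sigma u_B}{1-u_B},
\]
which take values in $[0,\infty]$.
\end{dfn}

The rule for $u_A$ is not Lipschitz at $0$, so we prove continuity directly, following the outline of~\cite[Sec.~2]{FFNSD}.

\begin{theorem}[Continuous model]\label{thm:repair}
Let $\sigma>0$.
\begin{enumerate}
\item[(a)] $N_\sigma$ is continuous and strictly causal. No circuit of such gates and IDM gates solves bounded SPF.
\item[(b)] If neither input contains a pulse shorter than $\sigma$, then $N_\sigma$ and $N$, started at rest, have the same voltage trajectory. In particular, they have the same MIS delay functions, for rising and for falling inputs.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Strict causality follows from $\delta>0$. Consider inputs $(A,B)$ and $(\hat A,\hat B)$ on $[0,T]$, with the same state at time $0$. For either value of $A_d$, the right-hand side for $u_A$ is nonincreasing in $u_A\in[0,1]$ and at most $1/\sigma$ in absolute value. So $|u_A-\hat u_A|$ does not grow while the delayed inputs agree, and it grows at rate at most $2/\sigma$ otherwise. Hence
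\[
\lVert u_A-\hat u_A\rVert_\infty\leq\frac2\sigma\lVert A-\hat A\rVert_1,
\]
and likewise for $u_B$.

The value $g(\tilde a,\tilde b)$ is a continuous function of $(u_A,u_B)\in[0,1]^2$, hence bounded and uniformly continuous. If $(\hat A,\hat B)\to(A,B)$ in the $1$-norm, then $\hat p\to p$ and $\hat q\to q$ in the $1$-norm. By~\eqref{eq:diff},
\[
\lVert V-\hat V\rVert_\infty\leq\lVert p-\hat p\rVert_1+\lVert q-\hat q\rVert_1\to0 .
\]
Between two transitions of the delayed inputs, exactly one of $p,q$ is positive throughout and the other is zero. So $V$ equals $1/2$ at only finitely many times in $[0,T]$. The outputs converge at all other times, and therefore in the $1$-norm. Lemma~\ref{lem:impossible} gives the second statement.

(b) While $A_d=0$, a finite effective age satisfies $\tilde a'=\sigma u_A'/(1-u_A)^2=1$. A phase with $A_d=1$ of length at least $\sigma$ ends with $u_A=0$, that is, with $\tilde a=0$. Before the first such phase, $\tilde a=a=\infty$. Thus $\tilde a=a$ whenever $A_d=0$, and $\tilde b=b$ whenever $B_d=0$. The two gates hence have the same coefficients $p$ and $q$. MIS delays are defined by step inputs, which contain no pulses.
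\end{proof}

Since IDM gates solve unbounded SPF, the gates $N_\sigma$ together with the IDM gates form a faithful model in the sense of~\cite[Sec.~4]{FFNSD}. By part~(b), the parametrization procedure of~\cite[Thm.~6.6]{FFNSD} applies unchanged.

For the laws~\eqref{eq:laws}, the trajectories also remain explicit for inputs with short pulses. Suppose that the mode $(0,0)$ is entered at time $0$ with effective ages $a_0\geq b_0$, where $b_0<\infty$, and put $\Delta=a_0-b_0$. Then
\[
1-V(t)=\bigl(1-V(0)\bigr)\exp\Bigl(-\frac{I_1(t+b_0)-I_1(b_0)}{C}\Bigr),
\]
where $I_1(t)=C\int_0^tg(u+\Delta,u)\,du$ is the integral evaluated in closed form in~\cite[Sec.~6.2]{FFNSD}. The case $a_0<b_0$ is symmetric, and all remaining trajectories are single exponentials.

\section{Conclusions}
\label{sec:conclusions}

We showed that a gate with finite history and a falling-input MIS effect makes bounded SPF solvable when it is added to the IDM. For the advanced hybrid \NOR\ gate with a non-constant turn-on law, identical copies suffice, and they even yield a sampler that never fails under a slow enough clock. These circuits contain long buffer chains, which we made no attempt to shorten. They expose a defect of the model and say nothing about what can be built in silicon.

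Letting the timers run down gradually removes the defect and leaves all MIS delays unchanged. The new parameter $\sigma$ is therefore invisible in MIS measurements. Choosing it, and assessing the accuracy of $N_\sigma$ for short pulses, will require analog simulations with such pulses.

\end{document}
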